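\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CPL}{\operatorname{CPL}^{\Delta}}
\newcommand{\EST}{\widehat{\operatorname{CPL}}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{Dependency Sketch: An Optimal-Size Summary of Uncertain Attribute Dependencies for Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When records are collected under local differential privacy (LDP), the report of one attribute also discloses information about the attributes that depend on it. The recent Dependency Triad bounds this correlation-induced privacy leakage (CPL) from above in constant time, even when the distribution is known only up to entry-wise errors. It has no accuracy guarantee, and we show that it can exceed the worst-case leakage by an unbounded factor, already for binary attributes. We introduce the \emph{Dependency Sketch}, a constant-time upper bound that is within a factor $1+\eta$ of the worst-case leakage for every prior, every uncertainty matrix and every privacy budget up to $E$. Apart from one scale factor, it can be stored in $O(1+\sqrt{E(1+E)/\eta})$ bits, whatever the alphabet sizes $a$ and $b$. We prove a matching lower bound for all summaries. For fixed $E$ and $\eta$, precomputation takes $\tO(a^2b)$ time, against $O(a^2b^{3.5})$ for the triad. The construction rests on a fully polynomial approximation scheme for worst-case CPL, whose exact computation we prove NP-hard.
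\end{abstract}

\section{Introduction}

Surveys and telemetry systems collect several attributes from each user. Under $\varepsilon$-local differential privacy ($\varepsilon$-LDP)~\cite{duchi}, the user randomizes each attribute before sending it. If $\hat X$ depends on another attribute $X_k$, the report of $\hat X$ is also a noisy report of $X_k$. The resulting privacy loss is called \emph{correlation-induced privacy leakage} (CPL)~\cite{hcc}. A collector who chooses privacy budgets must evaluate it at many values of $\varepsilon$. Underestimates endanger users, and overestimates lead to needless noise.

Let $X_k$ and $\hat X$ have alphabet sizes $a$ and $b$. For a known distribution, CPL is computed exactly by HCC-2~\cite{hcc} and by the precomputation method LTM~\cite{ltm}. Jayawardana, Ulukus, Ding and Thilakarathna~\cite{dt} considered a distribution known only up to an entry-wise error $\Delta$. Their main result~\cite[Sec.~IV-C]{dt} is that three numbers, the \emph{Dependency Triad} (DT), give a constant-time upper bound on the CPL of every admissible distribution at every budget. The bound is close in many of their experiments, but they prove no limit on its distance from the true worst case. Table~\ref{tab:one} compares these methods.

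\begin{table}[h]
\centering
\caption{Guarantees of CPL estimators for general LDP mechanisms.}\label{tab:one}
\begin{tabular}{lccc}
\hline
Method & Uncertain prior & Size independent of $a,b$ & Worst-case ratio to true CPL\\\hline
HCC-2~\cite{hcc}, LTM~\cite{ltm} & no & no & $1$\\
DT~\cite{dt} & yes & yes & unbounded (Proposition~\ref{prop:dt})\\
This paper & yes & yes & $1+\eta$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Problem Statement -} Two problems remain.
\begin{itemize}
\item \textbf{P1 -} \emph{No efficient algorithm is known to approximate the worst-case CPL of an uncertain prior to a prescribed accuracy.}
\item \textbf{P2 -} \emph{It is not known how large a summary must be to guarantee that accuracy over a range of budgets.}
\end{itemize}

\noindent\textbf{Motivation Example -} Let $\hat X$ indicate a rare condition whose estimated prevalence is $1\%$ in both groups defined by a binary $X_k$. Allow a $10\%$ relative error in every entry, as suggested in~\cite{dt}, and take $\varepsilon=\ln2$. In the worst case the prevalences are $1.1\%$ and $0.9\%$, and the leakage is $\ln(1.011/1.009)\approx0.0020$. The algorithms of~\cite{dt} return $\ln(1+0.1/1.45)\approx0.0667$, more than $33$ times as much.

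\noindent\textbf{Proposed Solution -} We express worst-case CPL through one concave function of $e^\varepsilon-1$. Evaluating this function leads to a knapsack problem with two soft capacities. Knapsack with two hard capacities has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$~\cite{mc}. LDP, however, compares two values of $X_k$ in both orders, and we show that this makes one capacity cheap to violate. This solves \textbf{P1}. We then tabulate the function on a two-level grid, the \emph{Dependency Sketch} (DS), and show that no summary is asymptotically smaller. This solves \textbf{P2}.

\noindent\textbf{Our Contributions -}
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, turns the one-sided guarantee of~\cite{dt} into a two-sided one. For any $0<\eta\le1$ and all $\varepsilon\le E$, the constant-time estimate $\EST$ and the worst-case leakage $\CPL$ satisfy
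\[
\CPL(\varepsilon)\le\EST(\varepsilon)\le(1+\eta)\CPL(\varepsilon).
\]
No assumption is made on the prior, its sparsity or $\Delta$.
\item The size of DS is optimal up to a constant factor and one stored scale (Theorem~\ref{thm:lower}). In particular, no fixed number of continuous parameters achieves every accuracy.
\item At a single budget, worst-case CPL is NP-hard to compute (Proposition~\ref{prop:np}) but can be approximated in time $\tO(a^2(b+\eta^{-4}))$ (Theorem~\ref{thm:fptas}). Reductions in both directions relate the exponent of $1/\eta$ to $(\min,+)$-convolution.
\end{itemize}

\noindent\textbf{Paper Structure -} Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:mot} examines DT and exact computation. Section~\ref{sec:meth} states the theorems, and Section~\ref{sec:ds} defines DS. Sections~\ref{sec:eval}--\ref{sec:con} contain a comparison, related work and limitations. The appendices contain the full proofs.

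\section{Preliminaries}\label{sec:pre}

Throughout, $a,b\ge2$ and $t=e^\varepsilon-1$. We write $[b]=\{1,\dots,b\}$, $v(S)=\sum_{i\in S}v_i$ and $s_+=\max\{s,0\}$.

Running times count arithmetic operations, and $\tO$ hides powers of $\log(b/\eta)$. If the numerical inputs are $\mathsf n$-bit integers over a common $\mathsf n$-bit denominator, our approximation scheme handles only numbers of $O(\mathsf n+\log(b/\eta))$ bits. Statements about convolution refer to the word RAM and also hide powers of $\mathsf n$.

\subsection{Local Differential Privacy}

\begin{definition}
A mechanism $\mathcal M$ is $(\varepsilon,\delta_0)$-LDP if $\Pr[\mathcal M(i)\in O]\le e^\varepsilon\Pr[\mathcal M(j)\in O]+\delta_0$ for all inputs $i,j$ and output events $O$. It is $\varepsilon$-LDP if this holds with $\delta_0=0$.
\end{definition}

\subsection{Privacy Leakage in Correlated Attributes}

Let $P_x$ be the distribution of $\hat X$ on $[b]$ given $X_k=x$. The CPL of a mechanism applied to $\hat X$ is the LDP parameter of the induced channel from $X_k$ to the report. Its maximum over all $\varepsilon$-LDP mechanisms is (\cite{hcc,ltm}; see~\cite[Eq.~(6)]{dt})
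\begin{equation}\label{eq:star}
\operatorname{CPL}^\star(P,\varepsilon)=\ln\max_{x\ne x',\,S\subseteq[b]}\frac{1+tP_x(S)}{1+tP_{x'}(S)}.
\end{equation}

\subsection{Uncertainty in the Distribution}

As in~\cite{dt}, we are given a stochastic matrix $P_K$ and a nonnegative matrix $\Delta$. A stochastic matrix $P_A$ is \emph{admissible} if $|P_A-P_K|\le\Delta$ entry-wise. The smallest estimate that is safe for all admissible matrices is
\[
\CPL(\varepsilon)=\max_{P_A\text{ admissible}}\operatorname{CPL}^\star(P_A,\varepsilon).
\]
Let $A_x(S)$ and $B_x(S)$ be the largest and smallest admissible probabilities of $S$ in row $x$. For $t\ge0$, define the \emph{leakage rate}
\begin{equation}\label{eq:nu}
\nu(t)=\max_{x\ne x',\,S}R_{x,x'}(S),\qquad R_{x,x'}(S)=\frac{A_x(S)-B_{x'}(S)}{1+tB_{x'}(S)}.
\end{equation}
Distinct rows vary independently, so~\eqref{eq:star} gives
\begin{equation}\label{eq:rate}
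\CPL(\varepsilon)=\ln\bigl(1+t\nu(t)\bigr).
\end{equation}
For $s\ge0$, both $(1+\eta)(1+s)$ and $(1+s)^{1+\eta}$ are at least $1+(1+\eta)s$. Hence
\begin{equation}\label{eq:transfer}
\nu(t)\le\hat\nu\le(1+\eta)\nu(t)\quad\Longrightarrow\quad
0\le\ln(1+t\hat\nu)-\CPL(\varepsilon)\le\eta\min\{1,\CPL(\varepsilon)\}.
\end{equation}
It therefore suffices to approximate $\nu$.

\section{Motivation}\label{sec:mot}

\subsection{Accuracy of the Dependency Triad}

Let $\operatorname{DT}(\varepsilon)$ be the estimate produced by Algorithms 1 and 2 of~\cite{dt}. It loses accuracy in two places: a linear relaxation accounts for $\Delta$, and the whole curve is compressed to three numbers. The two parts of the next statement isolate these losses.

\begin{proposition}\label{prop:dt}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For each $\omega\in(0,1)$, the ratio $\operatorname{DT}(\varepsilon)/\CPL(\varepsilon)$ is unbounded over instances with $a=b=2$ and $\Delta=\omega P_K$.
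\item[(ii)] With $\Delta=0$, $a=2$ and $b=4$, the ratio can be arbitrarily close to $(e^\varepsilon+1)/2$.
\end{enumerate}
\end{proposition}

\subsection{Time Complexity Analysis}

It is observed in~\cite[Sec.~III]{dt} that the natural exact algorithms take exponential time. We show that the problem itself is hard.

\begin{proposition}\label{prop:np}
Fix rationals $t>0$ and $\omega\in(0,1)$. Computing $\nu(t)$, or equivalently $\exp\CPL(\varepsilon)$, is NP-hard even if $P_K$ consists of two equal rows and $\Delta=\omega P_K$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:mot}.

\subsection{Our Approach}

Since exact values are out of reach in general, we let the analyst choose an accuracy $\eta$. We control the two losses separately, first at one budget and then along the curve.

\section{Methodology}\label{sec:meth}

\subsection{Requirements of the Summary}

We keep the goals of~\cite{dt} and make them quantitative.
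\begin{itemize}
\item \textbf{OB1 -} The estimate is never below $\CPL$.
\item \textbf{OB2 -} It is at most $(1+\eta)\CPL$ on the budget range $(0,E]$.
\item \textbf{OB3 -} Precomputation is near-linear in $b$, and a query takes constant time.
\item \textbf{OB4 -} The summary is as small as OB1 and OB2 allow.
\end{itemize}

\subsection{Approximating the Leakage at One Budget}

The $(\min,+)$-convolution of sequences $f,g$ is $k\mapsto\min_{i+j=k}(f_i+g_j)$. Let $\rho\in[5/3,2]$ be such that it can be computed for integer sequences of length $n$ in time $\tO(n^\rho)$. The direct algorithm gives $\rho=2$, which is all our main theorem uses. Truly subquadratic algorithms have recently been found~\cite{avw}. When such a routine is used, our algorithm inherits its randomization and any restriction on the size of its integers.

\begin{theorem}\label{thm:fptas}
Given $P_K$, $\Delta$, $t\ge0$ and $0<\eta\le1$, one can compute $\hat\nu\in[\nu(t),(1+\eta)\nu(t)]$ in time $\tO(a^2(b+\eta^{-2\rho}))$. In particular, this can be done deterministically in time $\tO(a^2(b+\eta^{-4}))$.
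\end{theorem}

\noindent\emph{Proof sketch.} Testing $\nu(t)\ge T$ amounts to maximizing a linear profit minus two overflow penalties, one for each row. The profit and the penalties can nearly cancel. We show that one of four explicit changes of the profit vector removes the cancellation. The reversed pair of rows shows that a small error in the first penalty costs only a small fraction of $\nu(t)$. It is then enough to round two sums and to optimize a third exactly. Appendices~\ref{app:fptas} and~\ref{app:cover} give the details.

There is a reduction in the other direction with the same exponents. The decision problem \textsc{MaxConv UpperBound}~\cite{cygan} asks whether three integer sequences indexed by $0,\dots,n-1$ satisfy $f_1(i)+f_2(j)\le f_3(i+j)$ whenever $i+j<n$.

\begin{theorem}\label{thm:conv}
Let $\rho'\ge1$. Suppose that for $a=2$, with $t$ part of the input, a number in $[\CPL,(1+\eta)\CPL]$ can be computed in time $\tO(b+\eta^{-2\rho'})$. Then \textsc{MaxConv UpperBound} can be solved in time $\tO(n^{\rho'})$.
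\end{theorem}

The proof is in Appendix~\ref{app:conv}.

\subsection{Approximating the Whole Leakage Curve}

\begin{theorem}[Main theorem]\label{thm:main}
Let $E>0$, $0<\eta\le1$ and $N=\lceil\sqrt{E(1+E)/\eta}\,\rceil$. From any $P_K$ and $\Delta$, a deterministic algorithm builds a table of $O(N)$ numbers in time $\tO(Na^2(b+\eta^{-4}))$, with the following properties.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, the table yields in $O(1)$ time an estimate $\EST(\varepsilon)\ge\CPL(\varepsilon)$.
\item[(ii)] For every $\varepsilon\le E$, we have $\EST(\varepsilon)\le\CPL(\varepsilon)+\eta\min\{1,\CPL(\varepsilon)\}$.
\item[(iii)] The table can be encoded in $O(N)$ bits and, if $\nu(0)>0$, one floating-point scale of $O(\log(2/\eta)+\log\log(4/\nu(0)))$ bits.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} By~\eqref{eq:nu}, $1/\nu$ is a minimum of affine functions of $t$. Its chords lie below it, so interpolation errs on the safe side. A coarse uniform grid measures the change of slope in each cell, and the cell is subdivided in proportion to that change. The changes telescope, which bounds both the number of points and the code length. See Appendix~\ref{app:main}.

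The limit $E$ can be exchanged for a dependence on the precision of the input.

\begin{corollary}\label{cor:all}
If the entries of $P_K$ and $\Delta$ are multiples of $1/Q$ for an integer $Q$, a table of $O(\eta^{-1/2}\log(2Q/\eta))$ numbers achieves (i) and (ii) for all $\varepsilon>0$.
\end{corollary}

The proof is also in Appendix~\ref{app:main}.

\subsection{Limits of Any Summary}

A \emph{summary} is a function of the instance from which a decoder produces an estimate for each $\varepsilon$. It is \emph{$(E,\eta)$-accurate} if the estimate lies in $[\CPL(\varepsilon),(1+\eta)\CPL(\varepsilon)]$ for every instance and all $\varepsilon\in(0,E]$. Neither function needs to be efficiently computable.

\begin{theorem}\label{thm:lower}
Let $E,\eta>0$, and let $n$ be a positive integer with $n<\frac18\sqrt{E(1+E)/\eta}$. Every $(E,\eta)$-accurate summary by bit strings needs at least $n$ bits. Every $(E,\eta)$-accurate summary by real parameters that depend continuously on $P_K$ needs at least $n$ parameters. Both claims hold already for positive matrices with $a=2$, $b=2n+3$, $\Delta=0$ and a common value of $\nu(0)$.
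\end{theorem}

\noindent\emph{Proof sketch.} We choose $n+1$ well-separated tangents to a concave function. Each of the last $n$ can be raised independently while remaining on the lower envelope. Every resulting envelope is proportional to $1/\nu$ for a pair of distributions. Counting gives the first claim, and the Borsuk--Ulam theorem gives the second. See Appendix~\ref{app:lower}.

\section{Dependency Sketch}\label{sec:ds}

\subsection{Definition of the Dependency Sketch}

If $\nu(0)=0$, then $\nu$ vanishes identically and the sketch records only this fact. Otherwise put $V=1/\nu$. Let $\ell$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\min\{1,e^E-1\}$, and set
\[
J=\lceil E/\ln2\rceil,\qquad \tau=\eta/6,\qquad n=\lceil\sqrt{\ell/\tau}\,\rceil.
\]
For $0\le j<J$, \emph{block} $j$ is the range $2^j\le1+t\le2^j(1+\ell)$. The blocks cover all budgets up to $E$. Choose a power of two $c_j$ with $c_j\le V(2^j-1)\le4c_j$, and let
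\[
g_j(s)=V\bigl(2^j(1+\ell s)-1\bigr)/c_j,\qquad 0\le s\le1.
\]
A \emph{sample} at $s$ is an integer multiple $\tilde g_j(s)$ of $\tau$ in $[g_j(s)-2\tau,\,g_j(s)]$.

\begin{definition}[Dependency Sketch]\label{def:ds}
For each block $j$, the sketch stores $c_j$ and the following samples.
\begin{enumerate}
\item The \emph{coarse} samples are $\tilde g_j(i/n)$ for $0\le i\le n$. Put $\tilde d_i=\tilde g_j(i/n)-\tilde g_j((i-1)/n)$ for $i\in[n]$, and put $\tilde d_0=4\ell/n$ and $\tilde d_{n+1}=0$.
\item The \emph{fine} samples are taken at the interior points that divide each cell $[(i-1)/n,\,i/n]$ into
\[
m_i=\lceil(\tilde d_{i-1}-\tilde d_{i+1})/\tau\rceil+5
\]
equal steps.
\end{enumerate}
\end{definition}

\subsection{Computing the Sketch}

Theorem~\ref{thm:fptas} with accuracy $1$ gives $c_j$: take the largest power of two not exceeding $1/\hat\nu$. For a sample, apply the theorem with accuracy $\tau/8$ and round $1/(c_j\hat\nu)$ down to a multiple of $\tau$. Each cell keeps $m_i$ and a pointer to its samples.

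\subsection{Estimating CPL Using the Sketch}\label{sec:query}

Given $\varepsilon$, proceed as follows.
\begin{enumerate}
\item Set $\varepsilon'=\min\{\varepsilon,E\}$, $j=\min\{J-1,\lfloor\varepsilon'/\ln2\rfloor\}$ and $s=(2^{-j}e^{\varepsilon'}-1)/\ell$.
\item Locate the cell containing $s$, and then the step within it. Each takes one rounding, because both grids are uniform.
\item Interpolate the samples at the ends of the step linearly to obtain $\hat g_j(s)$. Set $\hat\nu=1/(c_j\hat g_j(s))$ and return $\EST(\varepsilon)=\ln(1+(e^\varepsilon-1)\hat\nu)$.
\end{enumerate}

The same value $\hat\nu$ gives a bound for approximate LDP. That setting was studied for known distributions in~\cite{hcc} and left as future work in~\cite{dt}.

\begin{corollary}\label{cor:apx}
If $\hat X$ is released by an $(\varepsilon,\delta_0)$-LDP mechanism, then under every admissible $P_A$ the channel from $X_k$ to the report is $(\EST(\varepsilon),\hat\nu\delta_0)$-LDP.
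\end{corollary}

The proof is in Appendix~\ref{app:main}. The bound has the form of amplification by subsampling~\cite{bbg}, with $\hat\nu$ in place of the sampling rate.

\section{Evaluation}\label{sec:eval}

Our evaluation is analytical. Table~\ref{tab:two} compares costs for fixed $E$ and $\eta$, with the first three rows as reported in~\cite{dt}. DS has the same order of query time and space as DT, and a smaller precomputation bound. In the example of the introduction, DS with $E=1$ and $\eta=0.1$ returns less than $0.0022$, where DT returns $0.0667$. One can also store the triad and report the smaller of the two estimates.

\begin{table}[h]
\centering
\caption{Costs for one ordered pair of attributes, with $E$ and $\eta$ fixed.}\label{tab:two}
\begin{tabular}{lcccl}
\hline
Method & Precomputation & Query & Space & Output\\\hline
HCC-2 & none & $O(a^2b\log b)$ & $O(ab)$ & exact, for $\Delta=0$\\
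LTM & $O(a^2b+ab\log b)$ & $O(\log ab)$ & $O(ab)$ & exact, for $\Delta=0$\\
DT & $O(a^2b^{3.5})$ & $O(1)$ & $O(1)$ & upper bound\\
DS & $\tO(a^2b)$ & $O(1)$ & $O(1)$ & upper bound within $1+\eta$\\\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{CPL Computation and Privacy Curves}

The uncertainty model and the idea of a small conservative summary are due to~\cite{dt}, which builds on~\cite{hcc,ltm}. We know of no later accuracy guarantee in this model. Ghazi and Issa~\cite{gi} refine privacy guarantees by adding a total variation parameter. Cadir, Najib and Shkel~\cite{cns} approximate a given trade-off function by a few privacy constraints. The formulas for $A_x$ and $B_x$ in Lemma~\ref{lem:int} are standard for probability intervals~\cite{chm}.

\subsection{Knapsack and Convolution}

Lemma~\ref{lem:cover} constructs a form of approximate Pareto set~\cite{py} that is exact in one coordinate~\cite{herzel}. Related representations are used for vector knapsack by Bringmann, Kulik and W\k{e}grzycki~\cite{bkw}. Grouping equal items, exploiting convexity and merging along a tree follow Chan's knapsack schemes~\cite{chan}. Chen, Lian, Mao and Zhang~\cite{clmz} reduce ordinary knapsack approximation to convolution with no loss in the exponent. Theorem~\ref{thm:conv} adapts the style of reduction in~\cite{cygan}, which was extended to higher dimensions in~\cite{gjs}. The steps specific to CPL are Lemmas~\ref{lem:two} and~\ref{lem:cancel} and the embedding in Appendix~\ref{app:conv}.

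\subsection{Approximation of Concave Functions}

The order $\eta^{-1/2}$ is classical, both for the number of linear pieces~\cite{rote,ms} and for the metric entropy of convex functions~\cite{bron}. The square root as a hard function for relative error appears in Magnanti and Stratila~\cite{ms}. Theorems~\ref{thm:main} and~\ref{thm:lower} show that leakage curves obey this law, determine the dependence on $E$, and attain it with inexact samples and constant-time lookup.

\section{Conclusion}\label{sec:con}

Worst-case CPL under an uncertain prior is NP-hard to compute, yet a summary whose size does not depend on the alphabets bounds it within any factor $1+\eta$. The necessary and sufficient size is of order $\sqrt{E(1+E)/\eta}$, apart from one scale factor.

\noindent\textbf{Limitations and Future Work -} We have not implemented DS, and the precomputation bound is large for small $\eta$. Theorem~\ref{thm:conv} is a reduction at a single budget and does not prove that the precomputation time is optimal. Like DT, our results concern pairs of attributes. Summing pairwise values bounds the total leakage when the other attributes are conditionally independent given $X_k$, but can fail otherwise. For example, if $X_k$ is the parity of two independent uniform bits, each bit has zero CPL although their reports together are informative. Accurate summaries of joint leakage remain open.

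\begin{thebibliography}{99}
\bibitem{duchi} J. Duchi, M. Jordan and M. Wainwright, ``Local privacy and statistical minimax rates,'' FOCS, 2013.
\bibitem{hcc} S. Jayawardana, S. Ulukus, M. Ding and K. Thilakarathna, ``The hidden cost of correlation: Rethinking privacy leakage in local differential privacy,'' arXiv:2508.12539.
\bibitem{ltm} Y. Cao, M. Yoshikawa, Y. Xiao and L. Xiong, ``Quantifying differential privacy in continuous data release under temporal correlations,'' IEEE TKDE, 2019.
\bibitem{dt} S. Jayawardana, S. Ulukus, M. Ding and K. Thilakarathna, ``Dependency Triad: A metric to quantify the dependencies between attributes for local differential privacy,'' arXiv:2608.03737.
\bibitem{mc} M. Magazine and M.-S. Chern, ``A note on approximation schemes for multidimensional knapsack problems,'' Math. Oper. Res., 1984.
\bibitem{avw} J. Alman and V. Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783.
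\bibitem{cygan} M. Cygan, M. Mucha, K. W\k{e}grzycki and M. W{\l}odarczyk, ``On problems equivalent to (min,+)-convolution,'' arXiv:1702.07669.
\bibitem{bbg} B. Balle, G. Barthe and M. Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' NeurIPS, 2018.
\bibitem{gi} E. Ghazi and I. Issa, ``Total variation meets differential privacy,'' arXiv:2311.01553.
\bibitem{cns} C. Cadir, S. Najib and Y. Shkel, ``Composition theorems for multiple differential privacy constraints,'' arXiv:2603.20968.
\bibitem{chm} L. de Campos, J. Huete and S. Moral, ``Probability intervals: A tool for uncertain reasoning,'' Int. J. Uncertain. Fuzziness Knowl.-Based Syst., 1994.
\bibitem{py} C. Papadimitriou and M. Yannakakis, ``On the approximability of trade-offs and optimal access of web sources,'' FOCS, 2000.
\bibitem{herzel} A. Herzel, C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten, ``One-exact approximate Pareto sets,'' J. Global Optim., 2021.
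\bibitem{bkw} K. Bringmann, A. Kulik and K. W\k{e}grzycki, ``Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D,'' arXiv:2608.27600.
\bibitem{chan} T. Chan, ``Approximation schemes for 0-1 knapsack,'' SOSA, 2018.
\bibitem{clmz} L. Chen, J. Lian, Y. Mao and G. Zhang, ``From convolution to knapsack approximation,'' arXiv:2611.22809.
\bibitem{gjs} K. Grage, K. Jansen and B. Schumacher, ``Convolution and knapsack in higher dimensions,'' arXiv:2403.16117.
\bibitem{rote} G. Rote, ``The convergence rate of the Sandwich algorithm for approximating convex functions,'' Computing, 1992.
\bibitem{ms} T. Magnanti and D. Stratila, ``Separable concave optimization approximately equals piecewise-linear optimization,'' preprint, Optimization Online, 2012.
\bibitem{bron} E. Bronshtein, ``$\varepsilon$-entropy of convex sets and functions,'' Siberian Math. J., 1976.
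\bibitem{smawk} A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber, ``Geometric applications of a matrix-searching algorithm,'' Algorithmica, 1987.
\end{thebibliography}

\appendices

\section{Proofs of Propositions~\ref{prop:dt} and~\ref{prop:np}}\label{app:mot}

Let both rows of $P_K$ equal a positive vector $h$, and let $\Delta=\omega P_K$. Put $m(S)=\min\{h(S),1-h(S)\}$. The largest mass that can move into or out of $S$ is $\omega m(S)$. Therefore
\begin{equation}\label{eq:equal}
R_{x,x'}(S)=\frac{2\omega m(S)}{1+t(h(S)-\omega m(S))}
\le\frac{2\omega m(S)}{1+t(1-\omega)m(S)}
\le\frac{\omega}{1+t(1-\omega)/2}=:\nu^*,
\end{equation}
and $R_{x,x'}(S)=\nu^*$ if and only if $h(S)=1/2$.

\begin{proof}[Proof of Proposition~\ref{prop:np}]
Normalize the positive integers of a \textsc{Partition} instance to obtain $h$. By~\eqref{eq:equal}, an equal partition exists exactly when $\nu(t)=\nu^*$.
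\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dt}]
In both examples all lower endpoints are positive, so the triad has $\delta=0$. Its estimate is then
\[
\operatorname{DT}(\varepsilon)=\ln\frac{e^\alpha-1+e^{\alpha+\varepsilon}(e^\beta-1)}{e^\varepsilon(e^\beta-1)+e^\beta(e^\alpha-1)},
\qquad e^\beta=\frac{e^\alpha-1-\phi}{(1-\phi)e^\alpha-1}.
\]
Here $e^\alpha$ is the largest ratio of an upper endpoint (capped at $1$) to a lower endpoint in the same column, and $\phi$ is the value of the linear program in Algorithm 1 of~\cite{dt}. Substituting $e^\beta$ gives
\begin{equation}\label{eq:dt}
\operatorname{DT}(\varepsilon)=\ln\Bigl(1+\frac{t\phi}{1+t\phi/(e^\alpha-1)}\Bigr).
\end{equation}

(i) For the equal rows above, $e^\alpha=(1+\omega)/(1-\omega)$. The linear program has $M_i^+=M_i^-=2\omega h_i$, so it maximizes $\sum_i\frac12(G_i-G'_i+2\omega h_i)$ over admissible rows $G,G'$. This sum is always $\omega$. Thus $\operatorname{DT}(\varepsilon)=\ln(1+t\nu^*)$ for every $h$. For $h=(s,1-s)$, however, \eqref{eq:equal} gives $\nu(t)\le2\omega s$. Let $s\to0$.

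(ii) Put $m=(1-3s^2)/2$, and take the rows $(m+s,m-s,2s^2,s^2)$ and $(m-s,m+s,s^2,2s^2)$. For small $s$ we have $e^\alpha=2$, and $\phi$ is the total variation distance $2s+s^2$. By~\eqref{eq:dt}, $\operatorname{DT}(\varepsilon)\sim2st$ as $s\to0$. A set on which the rows differ by more than $s^2$ contains exactly one of the first two symbols. It has probability $1/2+o(1)$ in both rows. Hence $\CPL(\varepsilon)\sim2st/(1+t/2)$, and the ratio tends to $1+t/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fptas}}\label{app:fptas}

Fix $t$ and write $\nu=\nu(t)$. For an ordered pair $(x,x')$, unprimed quantities refer to row $x$, primed quantities refer to row $x'$, and $R=R_{x,x'}$.

\subsection{Structure of the Uncertainty Set}

Consider a row with centre $h$ and errors $\Delta_i$, and put $d_i=\min\{h_i,\Delta_i\}$. The extreme admissible values of entry $i$ are
\[
U_i=h_i+\min\Bigl\{\Delta_i,\sum_{j\ne i}d_j\Bigr\},\qquad
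L_i=h_i-\min\Bigl\{d_i,\sum_{j\ne i}\Delta_j\Bigr\}.
\]
They are computed in $O(b)$ time. The admissible rows are the vectors $G$ with $L\le G\le U$ and $G([b])=1$. Put $w=U-L$, $r=1-L([b])$ and $\bar r=U([b])-1$.

\begin{lemma}\label{lem:int}
We have $w_i\le r\le\bar r$ for all $i$, and
\[
A(S)=U(S)-(w(S)-r)_+,\qquad B(S)=L(S)+(w(S)-\bar r)_+.
\]
\end{lemma}

\begin{proof}
A value of $G(S)$ is attainable exactly when it lies in $[L(S),U(S)]$ and $1-G(S)$ lies in $[L(S^c),U(S^c)]$. Hence $A(S)=\min\{U(S),1-L(S^c)\}$ and $B(S)=\max\{L(S),1-U(S^c)\}$, which are the stated formulas. Some admissible $G$ has $G_i=U_i$, so $w_i\le r$.

If $U_i=h_i+\Delta_i$ for all $i$, then $\bar r=\sum_i\Delta_i\ge r$. Otherwise some $i$ has $U_i-h_i=\sum_{j\ne i}d_j\ge\sum_{j\ne i}(h_j-L_j)$. An admissible row with $G_i=L_i$ shows that $\sum_{j\ne i}(U_j-h_j)\ge h_i-L_i$. Adding these two inequalities gives $\bar r\ge r$.
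\end{proof}

The next lemma uses both orders of the pair.

\begin{lemma}\label{lem:two}
If $w(S)>r$, then $r\le4\nu(1+tB'(S))$.
\end{lemma}

\begin{proof}
There is $S_0\subseteq S$ with $r/2\le w(S_0)\le r$. Indeed, take a single element of weight at least $r/2$ if there is one, and otherwise add elements until the weight reaches $r/2$. By Lemma~\ref{lem:int}, $A(S_0)=U(S_0)$ and $B(S_0)=L(S_0)$.

Put $y=B'(S_0)\le B'(S)$. The pair $(x,x')$ gives $U(S_0)-y\le\nu(1+ty)$. If $L(S_0)\le y$, the pair $(x',x)$ gives
\[
y-L(S_0)\le A'(S_0)-B(S_0)\le\nu(1+tL(S_0))\le\nu(1+ty).
\]
If $L(S_0)>y$, the bound $y-L(S_0)\le\nu(1+ty)$ is trivial. Adding the two bounds yields $r/2\le w(S_0)\le2\nu(1+ty)$.
\end{proof}

\subsection{The Threshold Problem}

Let $\nu_1$ be the maximum in~\eqref{eq:nu} over singletons $S$. It is computed in $O(a^2b)$ time. Since $A(S)-B'(S)\le\sum_{i\in S}(U_i-L'_i)$, and $B'(S)\ge L'_i$ for $i\in S$, we have
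\[
0\le\nu_1\le\nu\le b\nu_1.
\]
We may thus assume $\nu_1>0$. Given $T\ge\nu_1$, put
\[
\lambda=1+tT,\qquad p=U-\lambda L',\qquad v=\lambda w',\qquad \kappa=\lambda\bar r'.
\]
By Lemma~\ref{lem:int}, $v_i\le\kappa$ and
\[
\Phi(S):=A(S)-\lambda B'(S)=p(S)-(w(S)-r)_+-(v(S)-\kappa)_+.
\]
Direct substitution gives
\begin{equation}\label{eq:id}
R(S)-T=\frac{\Phi(S)-T}{1+tB'(S)}.
\end{equation}
In particular, $p_i=\Phi(\{i\})\le T$. For $\sigma,\sigma'\in\{0,1\}$, set $q=p-\sigma w-\sigma'v$. Then
\begin{equation}\label{eq:split}
\Phi(S)=q(S)+\psi(w(S))+\psi'(v(S)),
\end{equation}
where $\psi(s)=\sigma s-(s-r)_+$ and $\psi'(s)=\sigma's-(s-\kappa)_+$. For $\sigma=1$ we have $\psi(s)=\min\{s,r\}$, and for $\sigma=0$ the function $\psi$ is nonincreasing. The corresponding statements hold for $\psi'$.

\begin{lemma}\label{lem:cancel}
Let $S$ maximize $\Phi$. Take $\sigma=1$ exactly when $w(S)\ge2r$, and $\sigma'=1$ exactly when $v(S)\ge2\kappa$. Then $q_i\ge0$ for all $i\in S$, and $q(S)\le2\Phi(S)$.
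\end{lemma}

\begin{proof}
Let $o=(w(S)-r)_+$ and $o'=(v(S)-\kappa)_+$. Removing $i\in S$ cannot increase $\Phi$, so $p_i\ge\min\{w_i,o\}+\min\{v_i,o'\}$. If $\sigma=1$, then $o\ge r\ge w_i$, and likewise for $\sigma'$. Hence
\[
q_i\ge(1-\sigma)\min\{w_i,o\}+(1-\sigma')\min\{v_i,o'\}\ge0.
\]
Suppose that $\sigma=0$ and $o>0$. We claim that $\sum_{i\in S}\min\{w_i,o\}\ge2o$. This is clear if two of the weights are at least $o$. If exactly one is, the others sum to at least $w(S)-r=o$. If none is, the sum equals $w(S)=r+o\ge2o$.

The same argument applies to $v$, so $q(S)\ge2(1-\sigma)o+2(1-\sigma')o'$. By~\eqref{eq:split},
\[
\Phi(S)\ge q(S)-(1-\sigma)o-(1-\sigma')o'\ge q(S)/2.\qedhere
\]
\end{proof}

The following lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
Let $0<\zeta\le1/3$. Let $I$ contain at most $b$ items, with sizes $y_i,z_i\in[\zeta/b,2]$ and costs $c_i$. In time $\tO(b+\zeta^{-2\rho})$ one can construct a family $\mathcal F$ of subsets of $I$ such that each $S\subseteq I$ has some $\tilde S\in\mathcal F$ with
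\[
|y(\tilde S)-y(S)|\le\zeta y(S),\qquad |z(\tilde S)-z(S)|\le\zeta z(S),\qquad c(\tilde S)\le c(S).
\]
Each member is represented by its sums over any fixed number of given vectors.
\end{lemma}

For every ordered pair and all four choices of $(\sigma,\sigma')$, apply Lemma~\ref{lem:cover} to $I=\{i:q_i\ge0\}$ with
\[
y_i=q_i/T+\zeta/b,\qquad z_i=w_i/r+\zeta/b,\qquad c_i=(-1)^{\sigma'}w'_i.
\]
If $r=0$, then $w=0$, and we read $w_i/r$ as $0$. The sizes are in range because $q_i\le p_i\le T$ and $w_i\le r$. Evaluate $R$ exactly on every set produced, using its sums of $U,w,L',w'$. Let $Z(T)$ be the largest value found.

\begin{lemma}\label{lem:test}
For all $T\ge\nu_1$ we have $Z(T)\le\nu$. If also $T\le\nu$, then $Z(T)\ge T-19\zeta\nu$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:nu}. For the second, take a pair attaining $\nu$ and a maximizer $S$ of its function $\Phi$. By~\eqref{eq:id}, $\Phi(S)\ge T$. Choose $\sigma,\sigma'$ as in Lemma~\ref{lem:cancel}, so that $S\subseteq I$, and let $\tilde S$ be given by Lemma~\ref{lem:cover}. We compare the three terms of~\eqref{eq:split}.

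First, $q(\tilde S)/T\ge y(\tilde S)-\zeta\ge(1-\zeta)q(S)/T-\zeta$. Lemma~\ref{lem:cancel} then gives $q(\tilde S)\ge q(S)-3\zeta\Phi(S)$.

Second, the sign of the costs ensures that $\psi'(v(\tilde S))\ge\psi'(v(S))$.

Third, consider $\psi$, whose value is unchanged if $r=0$. Let $r>0$. If $\sigma=1$, then $w(\tilde S)/r\ge2(1-\zeta)-\zeta\ge1$, so $\psi$ equals $r$ on both sets. If $\sigma=0$, then $w(S)<2r$ and
\[
w(\tilde S)\le(1+\zeta)(w(S)+\zeta r)\le w(S)+4\zeta r.
\]
Thus $\psi$ decreases by at most $4\zeta r$, and it decreases only if $w(\tilde S)>r$. In that case Lemma~\ref{lem:two} bounds the decrease by $16\zeta\nu(1+tB'(\tilde S))$.

Altogether, $\Phi(\tilde S)\ge(1-3\zeta)T-16\zeta\nu(1+tB'(\tilde S))$. By~\eqref{eq:id}, $R(\tilde S)\ge T-3\zeta T-16\zeta\nu\ge T-19\zeta\nu$.
\end{proof}

\subsection{The Search}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Set $\zeta=\eta/77$. Let $\nu_2$ be the largest of $\nu_1$ and the values $Z(2^j\nu_1)$ for $0\le j\le\log_2b$. One of these thresholds lies in $(\nu/2,\nu]$. Since $19\zeta<1/4$, Lemma~\ref{lem:test} gives $\nu_2\le\nu\le4\nu_2$.

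Start from $[T_-,T_+]=[\nu_2,4\nu_2]$ and test the midpoint $T$. If $Z(T)<T-76\zeta\nu_2$, set $T_+=T$; otherwise set $T_-=T$. By Lemma~\ref{lem:test}, each step preserves
\[
T_--76\zeta\nu_2\le\nu\le T_+.
\]
Stop when $T_+-T_-\le\zeta\nu_2$. Then $\nu\le T_+\le\nu+77\zeta\nu_2\le(1+\eta)\nu$, and we return $T_+$. There are $O(\log(b/\eta))$ tests, each making fewer than $4a^2$ calls to Lemma~\ref{lem:cover}.
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\begin{proof}
Say that a family \emph{covers} another \emph{with error $\gamma$} if every member of the second is matched by a member of the first that costs no more and has both sizes within a factor $e^{\pm\gamma}$. We always retain the empty set. Errors add when covers are composed. For covers on disjoint sets of items, taking all pairwise unions gives a cover with the larger of the two errors. It suffices to cover all subsets of $I$ with error $\zeta/2$.

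\emph{Rounding.} Let $\theta$ be a small power of two, chosen below. Round $y_i$ and $g_i=z_i/y_i$ down to the grid of numbers $2^j(1+k\theta)$, where $j\in\mathbb Z$ and $k\in\{0,\dots,1/\theta-1\}$. Replace $z_i$ by the product of the rounded values. This contributes error $O(\theta)$. Each of $y_i$ and $g_i$ now ranges over $K=O(\theta^{-1}\log(b/\zeta))$ consecutive grid values, and neighbouring values have ratio at most $1+\theta$.

A \emph{class} consists of the items with a given value of $g$, and a \emph{type} of those with given values of $g$ and $y$. Either may be empty. Below, $Y$ and $Z$ run over $O(\log(b/\zeta))$ powers of two, enough that every nonempty set has $y(S)\in(Y/2,Y]$ and $z(S)\in(Z/2,Z]$ for some choice. The outputs for all choices are pooled.

\emph{Adding a type.} Let $\mathcal F$ consist of subsets of one class, and consider a further type of that class, with $y_i=s$. Here $z$ is proportional to $y$, so only $y$ matters. A subset of the type can be replaced by the prefix $P_k$ of its $k$ cheapest items. The sequence $c(P_k)$ is convex. Let $k_0$ minimize it.

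Given a small precision $\vartheta$ and a scale $Y$, choose $j\in\mathbb Z$ with $u=2^js\in(\vartheta Y/2,\vartheta Y]$. Retain the prefixes with $k\equiv k_0$ modulo $\max\{1,2^j\}$. Moving any $k$ toward $k_0$ until it is retained does not increase the cost and changes $y$ by less than $u$.

Give each set with $y(S)\le2Y$ the index $\lfloor y(S)/u\rfloor$, and keep the cheapest member of $\mathcal F$ at each index. The retained prefixes have convex costs and indices in arithmetic progression. The $(\min,+)$-convolution of an arbitrary sequence with a convex sequence, together with minimizers, can be computed in linear time by matrix searching~\cite{smawk}. Applying this to each residue class finds the cheapest union for every sum of indices in time $O(1/\vartheta)$.

Unions with the same index sum differ in $y$ by less than $2u$. So a union with $y(S)\in(Y/2,Y]$ is matched to within $3u\le6\vartheta y(S)$. The operation has error $O(\vartheta)$ and outputs $\tO(1/\vartheta)$ sets. Its time is near-linear in $1/\vartheta$ and the size of its input.

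\emph{Merging two families.} Let $\mathcal F_1,\mathcal F_2$ use disjoint items from $m$ consecutive classes, the first of which has ratio $g$. The additive quantity $d(S)=z(S)-gy(S)$ satisfies $0\le d(S)\le m\theta z(S)$, because $g/g_i\ge(1+\theta)^{-m}\ge1-m\theta$.

For each $Y,Z$, give a set with $y(S)\le Y$ and $z(S)\le Z$ the index
\[
(2m+1)\Bigl\lfloor\frac{y(S)}{\theta Y}\Bigr\rfloor+\Bigl\lfloor\frac{d(S)}{\theta Z}\Bigr\rfloor.
\]
The second term is at most $m$, so a sum of two indices determines both coordinate sums. Keep the cheapest set at each index of each family. One convolution of length $O(m/\theta)$ finds the cheapest union for each index sum. Minimizers are recovered by appending the index to the cost as low-order digits.

A union with $y(S)\in(Y/2,Y]$ and $z(S)\in(Z/2,Z]$ is matched to within $4\theta y(S)$ in $y$ and $4\theta z(S)$ in $d$. Since $gy(S)\le z(S)$, it is matched to within $8\theta z(S)$ in $z$. The merge has error $O(\theta)$, outputs $\tO(mK)$ sets, and takes time $\tO(|\mathcal F_1|+|\mathcal F_2|+(mK)^\rho)$.

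\emph{Assembly.} We proceed in three stages.
\begin{enumerate}
\item Split each class into groups of at most $m_0=\lceil K^{1/3}\rceil$ types. Within a group, add the types one at a time with $\vartheta=\theta/m_0$. Each group has error $O(\theta)$, and the total time is $\tO(b+K^{10/3})$.
\item Merge the groups of each class along a balanced binary tree. There are $O(K^{5/3})$ merges with $m=1$, taking time $\tO(K^{5/3+\rho})$ in all.
\item Merge the classes, in order of ratio, along a balanced binary tree. The level whose nodes span $m$ classes takes time $\tO((K/m)(mK)^\rho)\le\tO(K^{2\rho})$.
\end{enumerate}
As $\rho\ge5/3$, the total time is $\tO(b+K^{2\rho})$. The total error is $O(\theta\log K)$. It is at most $\zeta/2$ for $\theta$ a sufficiently small constant multiple of $\zeta/\log(b/\zeta)$, and then $K=\tO(1/\zeta)$. Every set is a prefix or a disjoint union of two earlier sets, so its sums are maintained in constant time.
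\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\begin{proof}
Let the sequences have entries in $[-W,W]$, where $W\ge1$ is an integer, and put $m=\lceil\sqrt n\rceil$.

\emph{A knapsack instance.} An item has a code $k$, two digits $(d_0,d_1)$ and a value $\xi$. For each $i=i_0+mi_1<n$ with $0\le i_0,i_1<m$, create two items with digits $(i_0,i_1)$. One has code $8$ and value $-f_1(i)$, and the other has code $9$ and value $-f_2(i)$. For all $0\le j_0,j_1\le2m$ with $j_0+mj_1<n$, create an item with code $11$, digits $(2m-j_0,2m-j_1)$ and value $f_3(j_0+mj_1)$. Give each item the nonnegative integers
\[
p=10mk+d_0,\qquad l=d_1,\qquad c=3W(p-l)+W+\xi.
\]
Set $P=282m$, $\Lambda=2m$ and $C=3W(P-\Lambda)+3W-1$. Call a set $F$ of items \emph{feasible} if $p(F)\ge P$, $l(F)\le\Lambda$ and $c(F)\le C$.

The last constraint forces $p(F)-l(F)\le P-\Lambda$, so a feasible set has $p(F)=P$ and $l(F)=\Lambda$. Every item has $80m\le p\le112m$, so $|F|=3$. The three digits $d_0$ sum to at most $6m$. Hence the codes sum to $28$, and they must be $8,9,11$. Both digit sums then equal $2m$, and the cost constraint reads $f_3(i+j)<f_1(i)+f_2(j)$. Conversely, any such violation gives a feasible triple. Finally, add an item with $p=l=0$ and $c=2C$, which lies in no feasible set. The full item set $I$ now has $c(I)\ge2C$.

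\emph{A leakage instance.} Put $H=P+\Lambda$ and $\lambda=4(l(I)+c(I))$. On the alphabet $I\cup\{*,\circ\}$, take the following two rows:
\[
\begin{array}{c|cccc}
&h&\Delta&h'&\Delta'\\\hline
i\in I&0&(p_i+l_i)/(4H)&(l_i/(4H)+c_i/2)/\lambda&c_i/(2\lambda)\\
{*}&1/4&0&(c(I)/2-C)/\lambda&(c(I)/2-C)/\lambda\\
\circ&3/4&1/4&\text{remaining mass}&0
\end{array}
\]
Here $h'_\circ\ge3/4$. For $S=F\cup\{*\}$ with $F\subseteq I$,
\[
A(S)=\frac14+\frac{\min\{p(F)+l(F),H\}}{4H},\qquad
\lambda B'(S)=\frac{l(F)}{4H}+(c(F)-C)_+.
\]
Let $T=1/4+P/(4H)$. Then $A(S)-\lambda B'(S)$ is at least $T$ if $F$ is feasible, and at most $T-1/(4H)$ otherwise.

Every other choice of set and order of rows has $A_x(S)-\lambda B_{x'}(S)\le1/4\le T-1/(4H)$. Indeed, if $\circ\in S$ then $B_{x'}(S)\ge1/2$ and $\lambda\ge2$. In the remaining cases $A_x(S)\le1/4$.

Take $t=(\lambda-1)/T\ge1$, so that
\[
\lambda(1+tB)-(1+tA)=t\bigl(T-(A-\lambda B)\bigr).
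\]
If a feasible set exists, this gives $\CPL\ge\ln\lambda$. Otherwise, using $1+tA\le2t$, it gives
\[
\CPL\le\ln\lambda-\ln\Bigl(1+\frac1{8H}\Bigr)\le\ln\lambda-\frac1{9H}.
\]
An estimate with $\eta=1/(18H\lceil\ln\lambda\rceil)$ separates the two cases. We have $b=O(n)$ and $1/\eta=O(\sqrt n\log(2nW))$, and all numbers have $O(\log(2nW))$ bits over a common denominator. The claimed running time follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\nu(0)>0$. By~\eqref{eq:nu}, $V$ is the minimum of finitely many functions $(1+tB)/D$ with $D>0$ and $0\le B\le1$. It is therefore concave and nondecreasing, and its right derivative is at most $V(t)/(1+t)$.

Fix a block and omit $j$. The function $g$ is concave, has slopes in $[0,4\ell]$, and satisfies $1\le g\le8$. A relative error $\tau/8$ thus changes $g$ by at most $\tau$, so the procedure of Section~\ref{sec:ds} produces valid samples.

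\emph{Accuracy.} Let $d_i=g(i/n)-g((i-1)/n)$ for $i\in[n]$, with $d_0=4\ell/n$ and $d_{n+1}=0$. Then $d_0\ge\dots\ge d_{n+1}$ and $|\tilde d_i-d_i|\le2\tau$. Hence
\[
m_i\ge1+(d_{i-1}-d_{i+1})/\tau\ge1.
\]
By concavity, the slopes in cell $i$ lie in $[nd_{i+1},nd_{i-1}]$, an interval of length at most $nm_i\tau$. A step has length $1/(nm_i)$, so on each step $g$ exceeds its chord by an amount in $[0,\tau]$. Including the error of the samples,
\[
(1-\eta/2)g\le g-3\tau\le\hat g\le g.
\]
As $1/(1-\eta/2)\le1+\eta$, we obtain $\nu(t)\le\hat\nu\le(1+\eta)\nu(t)$ for $\varepsilon\le E$. For larger $\varepsilon$ we still have $\hat\nu\ge\nu(t)$, because $\nu$ is nonincreasing. Now~\eqref{eq:rate}, \eqref{eq:transfer} and Section~\ref{sec:query} give (i) and (ii).

\emph{Size and time.} Since $\ell/(n\tau)\le n$, telescoping gives
\[
\sum_{i=1}^nm_i\le6n+(\tilde d_0+\tilde d_1-\tilde d_n)/\tau\le14n+4.
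\]
If $J=1$, then $\ell\le4E$. If $J>1$, then $\ell=1$ and $J=O(E)$. In both cases there are $O(Jn)=O(N)$ samples. Each takes one call to Theorem~\ref{thm:fptas}.

\emph{Encoding.} In each block, write the integers $\tilde d_1/\tau$ and $(\tilde d_i-\tilde d_{i+1})/\tau$, $1\le i<n$, in signed unary. The first has magnitude at most $4n+2$. The magnitudes of the others sum to at most $d_1/\tau+4n\le8n$. These integers determine every $\tilde d_i$ and $m_i$.

The increment of $g$ over a step of cell $i$ is within $\tau$ of $d_i/m_i$. The sampled increment is therefore a multiple of $\tau$ within $5\tau$ of $\tilde d_i/m_i$, and it takes $O(1)$ bits.

It remains to record $c_j$ and $\tilde g_j(0)$. For $j=0$ they form the scale in (iii). For $j\ge1$ we have $\ell=1$, so $\tilde g_j(0)$ takes $O(\log(1/\tau))=O(n)$ bits. Also $\log_2(c_j/c_{j-1})$ is a bounded integer, because $V$ at most doubles across a block. This proves (iii).
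\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
All values $A_x(S)$ and $B_x(S)$ are multiples of $1/Q$. Put $t^*=3Q^2/\eta$, build the sketch with $E=\ln(1+t^*)$ and accuracy $\eta/3$, and let $\hat\nu^*$ be its value at $t^*$. Record whether some term of~\eqref{eq:nu} has $B=0<A$. This happens exactly when $L'_i=0<U_i$ for some pair of rows and some $i$. Let $t\ge t^*$.

If such a term exists, it is at least $1/Q$, whereas terms with $B>0$ are at most $Q/t\le1/Q$. Thus $\nu(t)=\nu(t^*)$, and we use $\hat\nu=\hat\nu^*$.

Otherwise every positive term has $B\ge1/Q$. The function $t(A-B)/(1+tB)$ increases to $(A-B)/B$, which is at most $1+Q/t^*$ times its value at $t^*$. Hence $t^*\nu(t^*)\le t\nu(t)\le(1+\eta/3)t^*\nu(t^*)$. We use $\hat\nu=(1+\eta/3)t^*\hat\nu^*/t$, which suffices because $(1+\eta/3)^2\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apx}]
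Let $G,G'$ be admissible rows for $x\ne x'$, and put $\lambda=1+t\hat\nu$. Since $\hat\nu\ge\nu(t)$, we have $G(S)-\lambda G'(S)\le\hat\nu$ for all $S$. That is, $\sum_i(G_i-\lambda G'_i)_+\le\hat\nu$.

For an output event $O$, let $c_i=\Pr[\mathcal M(i)\in O]$ and $m=\min_ic_i$. Then $0\le c_i-m\le tm+\delta_0$, so
\[
\sum_ic_i(G_i-\lambda G'_i)\le m(1-\lambda)+(tm+\delta_0)\hat\nu=\delta_0\hat\nu.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $\chi=E(1+E)/(64n^2)$, so that $\chi>\eta$.

\emph{Separated tangents.} We construct points $0=t_0<\dots<t_n\le e^E-1$ and lines $f_j(t)=k_j(1+B_jt)$ with $k_j\ge1$ and $1/4\ge B_0>\dots>B_n>0$, such that
\begin{equation}\label{eq:sep}
f_i(t_j)\ge(1+\chi)f_j(t_j)\qquad(i\ne j).
\end{equation}

If $E\le1$, let $t_j=jE/n$, and let $f_j$ be the tangent to $1+t/4-t^2/(16E)$ at $t_j$. The slopes decrease from $1/4$ to $1/8$, and the intercepts increase from $1$. We have $f_j(t_j)\le5/4$ and
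\[
f_i(t_j)-f_j(t_j)=\frac{(t_i-t_j)^2}{16E}\ge\frac{E}{16n^2}.
\]
Since $E/(20n^2)\ge\chi$, \eqref{eq:sep} follows.

If $E>1$, let $t_j=2e^{jE/(2n)}-2\le e^E-1$, and let $f_j(t)=(4+t_j+t)/(2\sqrt{2+t_j})$ be the tangent to $\sqrt{2+t}$ at $t_j$. Then $B_j=1/(4+t_j)$, $k_j\ge\sqrt2$, and
\[
\frac{f_i(t_j)}{f_j(t_j)}=\cosh\frac{(i-j)E}{4n}\ge1+\frac{E^2}{32n^2}\ge1+\chi.
\]

\emph{The distributions.} Fix $0<\kappa<1/2$. For $u\in[0,1]^n$, put $u_0=0$ and
\[
D_j=\frac{\kappa}{k_j(1+\chi u_j)},\qquad
\mu_j=\frac{D_j}{1+t_jB_j}=\frac{\kappa}{(1+\chi u_j)f_j(t_j)}.
\]
Also put $(B_{n+1},D_{n+1})=(0,0)$. By~\eqref{eq:sep}, all points $(B_i,D_i)$ lie on or below the line $D=\mu_j(1+t_jB)$. This line passes through $(B_j,D_j)$ and has nonnegative slope. The polygonal path through the points, in order of increasing $B$, is therefore concave and nondecreasing.

For $0\le j\le n$, create a symbol with probabilities
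\[
G'=B_j-B_{j+1},\qquad G=G'+D_j-D_{j+1}
\]
in the two rows, and another symbol with these probabilities exchanged. A last symbol has probability $1-2B_0-D_0>0$ in both rows. The resulting matrix is positive, has $2n+3$ columns, and depends continuously on $u$.

By symmetry it suffices to consider one order of the rows. Deleting symbols with $G\le G'$ from $S$ does not decrease a positive value of $R(S)$. For a set of the remaining symbols, the point $(G'(S),G(S)-G'(S))$ is a sum of distinct edges of the path. By concavity it lies on or below the path, and hence on or below each of the lines above. Each vertex of the path is attained by some set. Therefore $\nu(t_j)=\mu_j$ for all $j$. In particular, $\nu(0)=\kappa/k_0$ does not depend on $u$.

\emph{Separation.} For $j\ge1$, the ratio between the values of $\ln(1+t_j\mu_j)$ at $u_j=0$ and at $u_j=1$ tends to $1+\chi$ as $\kappa\to0$. Fix $\kappa$ so small that all $n$ ratios exceed $1+\eta$. Two instances $u,u'$ with $\{u_j,u'_j\}=\{0,1\}$ for some $j$ then admit no common valid estimate at $\varepsilon=\ln(1+t_j)\le E$. Their summaries must differ.

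The $2^n$ vertices of the cube thus have distinct summaries, while there are only $2^n-1$ strings of fewer than $n$ bits. This proves the first claim. By the Borsuk--Ulam theorem, any continuous map from the boundary of $[0,1]^n$ to $\mathbb R^{n-1}$ takes equal values at some $u$ and $\mathbf 1-u$. These points have a coordinate equal to $0$ in one and $1$ in the other. This proves the second claim.
\end{proof}

\end{document}
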